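# Learning Nash Equilibria of General-Sum Markov Games from Separate Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that are trained separately can fail together, because each has selected a different equilibrium. Subramanian, Sinha and Mahajan raised, and left open, the problem of learning a stationary Nash equilibrium when every player draws its own samples from a generative model. We determine its sample complexity for any fixed numbers of players and actions. With $S$ states, effective horizon $H$, accuracy $\varepsilon$ and failure probability $\delta$, players who share only a random seed need $\widetilde\Theta(S^2H^3/(\varepsilon^2\delta^2))$ samples. On the way, we prove that $\widetilde O(SAH^3/\varepsilon^2)$ pooled samples suffice in every general-sum game with $A$ joint actions. This rate had been claimed for the plug-in method, and we show that the claim is false. Our method shares with Gonzales et al. the use of logit responses and entropic tilts to stabilize equilibrium computation. We apply these operations to the estimator, so that the players' objectives and the Nash solution concept are unchanged.

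## 1 Introduction

Multi-agent reinforcement learning is usually analyzed in self-play, where one procedure sees all the data and assigns a policy to every agent. Deployed agents are often trained apart and meet only at test time. This setting is called *cross-play*. In zero-sum games it causes no difficulty, because equilibrium strategies are interchangeable. In general-sum games, two nearly identical data sets can lead to incompatible equilibria.

Subramanian et al. (2023) studied stationary Nash equilibria of discounted general-sum games under a generative model. In their Section 2.4 they single out the case in which each player samples independently, and set it aside because of equilibrium multiplicity. Multiplicity is already an obstacle with pooled data. Their Theorems 2 and 3 assert that every equilibrium of the empirical game is accurate once each state–action pair has a number of samples logarithmic in $S$. Example 1 below refutes this. The only other general bound we know comes from estimating every transition distribution in total variation, and it is quadratic in $S$.

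This leaves the following question:

> *How many samples do players need to reach a stationary Nash equilibrium of a general-sum Markov game, when they pool their data and when they cannot?*

Our focus on stability and cross-play is motivated by the work of Gonzales, Horwitz, Mazumdar and Ratliff (2026). They trace the brittleness of Nash-based learning to the discontinuity of equilibrium selection. Their remedy is to give the players logit responses and entropic risk preferences, and their experiments show improved cross-play. That remedy changes the solution concept. Two similar operations appear inside our estimator: the data are read only through logit responses, and the model is changed only by entropic tilts. The selected Nash equilibrium can still jump, but its *distribution* is stable. A common seed then turns this stability into agreement.

**Contributions.** Our results are as follows.

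- **Pooled samples.** A stationary $\varepsilon$-Nash equilibrium can be learned from $\widetilde O(SAH^3/\varepsilon^2)$ samples, for every $\varepsilon\in(0,H]$ and with an arbitrary equilibrium solver (Theorem 1). This is the minimax rate for a single agent with $A$ actions.
- **Cross-play.** Players with separate samples and a common seed need only $\widetilde O(S^2A\bar AH^3/(\varepsilon^2\delta^2))$ samples, where $\bar A$ is the sum of the sizes of their action sets (Theorem 2).
- **Lower bound.** Every protocol needs $\Omega(S^2H^3/(\varepsilon^2\delta^2))$ samples, even with adaptive sampling, two players, two actions and identical rewards (Theorem 3).

The cross-play bounds match in $S,H,\varepsilon$ and $\delta$ up to logarithms. They do not match in the number of actions. Related work is discussed in Appendix A.

## 2 Preliminaries

A discounted Markov game has $n$ players, a state space $\mathcal X$ of size $S\ge2$, and finite action sets $\mathcal A_i$ of size at least two. Put $A=\prod_i|\mathcal A_i|$ and $\bar A=\sum_i|\mathcal A_i|$. A *row* is a pair $z=(x,a)$ of a state and a joint action. The rewards $r_i(z)\in[0,1]$ and the discount factor $\gamma\in(0,1)$ are known, and $H=1/(1-\gamma)$. The transition distributions $P_z$ are unknown. A call to the generative model at $z$ returns an independent sample from $P_z$.

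For a stationary product policy $\pi$, let $V_i^\pi(x)\in[0,H]$ be player $i$'s expected discounted reward from $x$. We write $\mu(f)=\sum_x\mu(x)f(x)$ for a measure $\mu$. The notation $\widetilde O$ hides powers of $\log(SAH^2/(\varepsilon\delta))$. Note that $n\le\log_2A$.

**Definition 1 (Stationary Nash equilibrium).** A stationary product policy $\pi$ is *$\varepsilon$-Nash* if $V_i^{\pi_i',\pi_{-i}}(x)\le V_i^\pi(x)+\varepsilon$ for every player $i$, state $x$ and deviation $\pi_i'$.

It suffices to consider stationary deviations. Exact stationary equilibria exist (Fink, 1964). We fix an arbitrary map $\texttt{Nash}$ that assigns one to each transition kernel.

### 2.1 Quantal Responses and Entropic Tilts

The *logit response* with precision $\beta$ to payoffs $(U_\sigma)$ selects $\sigma$ with probability proportional to $e^{\beta U_\sigma}$. Equivalently, it maximizes $\beta U_\sigma+G_\sigma$ for independent standard Gumbel shocks $G_\sigma$.

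For a distribution $q$ and a set $B$, entropic risk has the dual representation
$$\log q(e^{t1_B})=\max_p\{t\,p(B)-\mathrm{KL}(p\|q)\}.$$
The maximizer $p\propto qe^{t1_B}$ is the *tilt* of $q$ along $B$. If $0<q(B)<1$, a tilt can move $q(B)$ to any value in $(0,1)$. It preserves the conditional distributions on $B$ and on its complement.

**Definition 2 (Stability).** A randomized map $\mathcal M$ is *$\omega$-stable* if
$$\Pr(\mathcal M(\xi)\in E)\le e\Pr(\mathcal M(\xi')\in E)+\omega$$
for every event $E$ and all data sets $\xi,\xi'$ that differ in one sample. This is $(1,\omega)$-differential privacy.

### 2.2 Learning from Separate Samples

**Definition 3 (Cross-play protocol).** The players receive a common random seed whose law does not depend on $P$. Each player then calls its own generative model, possibly adaptively and with private coins, and outputs its own stationary policy. No messages are exchanged. The protocol is *$(\varepsilon,\delta)$-correct* if, for every $P$, the resulting profile is $\varepsilon$-Nash with probability at least $1-\delta$. Its *cost* is the worst-case total number of calls.

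## 3 Nash Learning by Quantal Tests and Tilts

The algorithm reads each row through the following oracle, which is built from logit responses. An *analyst* is any procedure that chooses queries from earlier answers and from randomness independent of the oracle's samples and coins.

**Proposition 1 (Row oracle).** There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$ be an integer, let $2\le N,Q,S\le e^{\ell/20}$, and put $L=\lceil\log_2N\rceil+1$. There is a procedure that takes $LN$ independent samples from an unknown distribution $p$ on $\mathcal X$. It answers each of up to $Q$ queries $B\subseteq\mathcal X$ with a number $\hat p(B)\in[0,1]$, or aborts. Against every analyst:

a. The interaction is $e^{-\ell}$-stable.

b. With probability at least $1-e^{-\ell/2}$, there is no abort and every answer satisfies $\big|\sqrt{\hat p(B)}-\sqrt{p(B)}\big|\le\ell^7/\sqrt N$.

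Fix $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. For a large absolute constant $C_0$, set
$$\ell=\Big\lceil C_0\log\frac{SAH^2}{\varepsilon\delta}\Big\rceil,\qquad \alpha=\frac{\varepsilon}{260H^{3/2}(1+\log H)},\qquad N=\Big\lceil\frac{\ell^{14}}{\alpha^2}\Big\rceil,$$
$$J=\Big\lfloor\frac{SA\log S}{\alpha^2}\Big\rfloor+1,\qquad Q=2nSJ,\qquad T=SALN .$$
If $C_0$ is large enough, Proposition 1 applies and
$$SAe^{-\ell/2}\le\delta/2,\qquad 2STe^{-\ell}\le1. \tag{1}$$
Let $\mathcal Y$ be the set of stationary product policies whose individual action probabilities are multiples of $1/M$, where $M=\lceil4\bar AH^2/\varepsilon\rceil$. Then $\log|\mathcal Y|\le S\bar A\log(M+1)$.

**Algorithm 1 (`QT-Nash`).**

1. For each row $z$, start an oracle on $LN$ samples from $P_z$, and let $q_z$ be uniform on $\mathcal X$.
2. Repeat at most $J$ times:
   - Compute $\pi=\texttt{Nash}(q)$ and its values $V_1,\dots,V_n$ in the model $q$.
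   - Ask every oracle about every nonempty proper set of the form $\{V_i\ge u\}$ or $\{V_i<u\}$.
   - If all these answers satisfy $\big|\sqrt{\hat p_z(B)}-\sqrt{q_z(B)}\big|\le2\alpha$, round $\pi$ into $\mathcal Y$, moving each probability by at most $1/M$, and return it.
   - Otherwise take the first violating pair $(z,B)$. Tilt $q_z$ along $B$ so that $\sqrt{q_z(B)}$ moves by $\alpha$ toward $\sqrt{\hat p_z(B)}$.
3. If an oracle aborts or the rounds run out, return a fixed element of $\mathcal Y$.

**Theorem 1 (Pooled samples).** Algorithm 1 uses $T=\widetilde O(SAH^3/\varepsilon^2)$ samples. Its output is $e^{-\ell}$-stable, and is $\varepsilon$-Nash with probability at least $1-\delta/2$.

The samples are drawn without looking at the rewards. For small $\varepsilon$ and $\delta$, every such learner needs $\widetilde\Omega(SAH^3/\varepsilon^2)$ samples, already in two-player zero-sum games (Zhang et al., 2023). Theorem 1 is therefore optimal in this class up to logarithms.

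Leave-one-out analyses of single-agent and zero-sum problems rely on a unique optimal value function. Here one tilt may change the equilibrium at every state. We therefore treat the solver as an arbitrary analyst and measure progress by $\sum_z\mathrm{KL}(P_z\|q_z)$. The proof is in Appendix B.

### 3.1 Sample Bounds under Cross-Play

Number the $T$ input samples of Algorithm 1 by $t=1,\dots,T$, and put $R=\lceil8n^2(11\log|\mathcal Y|+1)/\delta^2\rceil$.

**Algorithm 2 (`QT-Cross`, for player $i$).** The common seed consists of independent standard Gumbel variables $(G_y)_{y\in\mathcal Y}$.

1. For each $t$, draw a pool $Z_t$ of $R$ samples from the row to which input $t$ belongs.
2. Compute the law $\nu_Z$ of the output of Algorithm 1 when each input $t$ is drawn independently and uniformly from $Z_t$.
3. Select $y=\arg\max_{y'}\{\log\nu_Z(y')+G_{y'}\}$, and output component $i$ of $y$.

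The last step is a logit response over entire policy profiles, with shocks common to all players.

**Theorem 2 (Cross-play).** Algorithm 2 is $(\varepsilon,\delta)$-correct, and its cost is
$$nRT=\widetilde O\Big(\frac{S^2A\bar AH^3}{\varepsilon^2\delta^2}\Big).$$

The general conversion from privacy to replicability squares the sample size (Bun et al., 2023), which would give $H^6/\varepsilon^4$ here. Lemma 6 in Appendix C shows that the overhead is governed by $\log|\mathcal Y|$ instead.

## 4 The Cost of Equilibrium Multiplicity

### 4.1 Equilibria of the Empirical Game Can Overfit

**Example 1.** Two players have actions $\{0,1\}$ and identical rewards. The states are a root, $m$ middle states, and an absorbing sink with reward zero.

At a middle state, the reward is $1$ for the action $(1,1)$ and $0$ otherwise, and play moves to the sink. Both $(1,1)$ and $(0,0)$ are equilibria there. At the root, only player 1's action matters. Action $0$ pays $\gamma/2$ and leads to the sink. Action $1$ pays nothing and leads to a uniformly random middle state.

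Take at most $m/4$ samples per row, and let $D$ be the set of states observed from the root under $(1,0)$. Play $(1,0)$ at the root, $(1,1)$ on $D$, and $(0,0)$ elsewhere. In the empirical game this earns the largest possible value, $\gamma$, at the root, so it is an exact equilibrium. Its true value at the root is at most $\gamma/4$. Player 1 therefore gains at least $\gamma/4$ by deviating.

This happens with probability one, so the plug-in method with an arbitrary solver needs $\Omega(S^2)$ samples. For fixed $\gamma$ and large $m$, it contradicts Theorems 2 and 3 of Subramanian et al. (2023), which are stated for every equilibrium of the empirical game.

### 4.2 Separate Samples Cost an Extra Factor of $S$

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $H\ge4$ and $\varepsilon\le cH$. Consider games with two players, two actions each, and identical rewards. For $\delta\le c$, every $(\varepsilon,\delta)$-correct protocol has cost at least
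$$\frac{c\,S^2H^3}{\varepsilon^2\delta^2}.$$
Moreover, without a common seed, no protocol of finite cost is $(\varepsilon,\delta)$-correct for $\delta<1/200$.

The proof is in Appendix D. Adding players with no influence and duplicating actions preserves the lower bound, which gives the following.

**Corollary 1.** Fix $n\ge2$ and the action sets. In the range of Theorem 3, the optimal cost of cross-play is $\widetilde\Theta(S^2H^3/(\varepsilon^2\delta^2))$.

## 5 Conclusion

With pooled data, stationary Nash equilibria of general-sum games can be learned at the single-agent rate for the joint action space. For fixed action sets, keeping the data separate multiplies the cost by $\widetilde\Theta(S/\delta^2)$. The optimal dependence of cross-play on the numbers of actions remains open.

These results are statistical. Algorithm 1 makes polynomially many calls to a Nash solver, and Algorithm 2 computes a distribution on exponentially many profiles. We have not optimized the logarithmic factors.

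## Appendix A. Extended Discussion & Related Work

**Quantal response and risk aversion.** Logit equilibria are due to McKelvey and Palfrey (1995), and their risk-averse version to Mazumdar et al. (2025). Gonzales et al. (2026) argue that these forms of smoothing protect equilibrium computation against estimation error. Our proofs do not invoke their theorems.

**Generative models.** The single-agent rate and the total-variance argument adapted in Lemma 5 are due to Azar et al. (2013). Zhang et al. (2023) obtain $\widetilde O(SAH^3/\varepsilon^2)$ for equilibrium policies of two-player zero-sum games, assuming a smooth solver and $\varepsilon\le\sqrt H$. Theorem 1 needs none of these restrictions.

**Adaptive data analysis.** Correcting a model whenever a query exposes an error is the multiplicative weights scheme of Hardt and Rothblum (2010). Gribelyuk et al. (2026) answer adaptive queries on a finite domain to additive error $\alpha$ with $\widetilde O(\alpha^{-2})$ samples. They use a hierarchy of sample blocks in which corrections become geometrically rarer, and Proposition 1 has the same architecture. What is new in Proposition 1 is accuracy on the square-root scale. Additive accuracy would cost another factor of $H$ in our argument. Charging individual points for updates follows the technique of Kaplan, Mansour and Stemmer, as developed by Cohen and Lyu (2023). Ghazi et al. (2025) obtain related relative-error guarantees for private release of empirical counts.

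**Replicability.** Algorithm 2 is replicable in the sense of Impagliazzo et al. (2022). Correlated sampling was used for this purpose by Ghazi et al. (2021) and Bun et al. (2023). Hopkins et al. (2025) obtain a bound quadratic in $S$ for finite-horizon single-agent problems by backward induction, which is unavailable for stationary general-sum equilibria. Lower bounds for replicability do not imply Theorem 3, because a cross-play protocol need not produce identical outputs. Its proof is related to the surface-area arguments of Feige et al. (2007) and Hopkins et al. (2024).

## Appendix B. Sample Bounds for `QT-Nash`

### B.1 Proof Roadmap

The row oracle splits its data into $L$ blocks of $N$ samples.

1. A counter reads each block through logit responses. It is stable and tracks its own block (Lemmas 1 and 2).
2. Stability keeps each block within a constant factor of the population on every query, up to a logarithmic additive term (Lemma 3).
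3. Correctors learn the differences between consecutive counters. The last corrector is never updated, so the queries are independent of the last block (Lemma 4).
4. Accuracy on level sets bounds the Nash gap (Lemma 5).

Throughout, $\ell$ is sufficiently large, so $L\le\ell/10$. By conditioning, we may assume that the analyst is deterministic. We use the implication
$$|u-v|\le a(\sqrt v+a)\ \Longrightarrow\ |\sqrt u-\sqrt v|\le2a\qquad(u,v,a\ge0). \tag{2}$$
It holds because $D=|\sqrt u-\sqrt v|$ satisfies $|u-v|\ge D\max\{\sqrt v,D\}\ge D(\sqrt v+D)/2$.

### B.2 Technical Lemmas

**The quantal counter.** Let $h$ be the histogram of a block, so $h(\mathcal X)=N$. Put $K=8\ell^2$ and $\beta=1/(8\ell)$. Each point $x\in\mathcal X$ has a tier, a weight $g(x)$ and a charge. These start at $1$, $1/S$ and $0$.

On a query $B$, process tiers $t=1,\dots,L$ in order. At tier $t$, repeat the following test.

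- Let $C$ be the set of points of $B$ now in tier $t$. Put $w=\sqrt{g(C)+K^2}$ and $\Delta=(h(C)-g(C))/w$.
- Draw $\sigma\in\{-1,0,1\}$ by the logit response with precision $\beta$. The payoff of $0$ is zero, and the payoff of $\sigma=\pm1$ is $\sigma\Delta-2K$.
- If $\sigma=0$, go to the next tier.
- Otherwise make an *update*: multiply the weights on $C$ by $e^{\sigma K/(2w)}$, and add $1/w^2$ to each charge on $C$. Every point whose charge is now at least $1$ moves up one tier. Its charge resets to $0$ and its weight to $1/S$, except that its weight is $0$ in tier $L+1$.

The counter then reports $g(B)$. After $N$ updates in total, it stops testing and keeps $g$ fixed. It thus makes at most $QL+N$ tests. Its state is determined by the queries and the draws $\sigma$.

**The oracle.** Run $L$ counters with independent coins on the blocks $h_1,\dots,h_L$, and call their weights $g_1,\dots,g_L$. Put $m_j=2^{L-1-j}$, so that $m_0\ge N$ and $m_{L-1}=1$.

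An *expert* is a pair $(x,\eta)$ with $x\in\mathcal X$ and $\eta=\pm2^k$ for an integer $|k|\le\ell$. For a function $f$ on $\mathcal X$, define
$$a_{x,\eta}(f)=\eta f(x)\,1\{|\eta f(x)|\le1/2\}.$$
For $1\le j<L$, *corrector* $j$ holds a distribution on experts, initially uniform. Its prediction $u_j(f)$ is $\ell m_j$ times the mean of $a_{x,\eta}(f)$ under that distribution.

On a query $B$, pass $B$ to all counters. Set $s=\ell(\sqrt{g_1(B)}+\ell^3)$ and $f=1_B/s$. For each $j<L$ in turn, consider the residual
$$\frac{g_{j+1}(B)-g_j(B)}{s}-u_j(f). \tag{3}$$
While its absolute value exceeds $\ell^4$, make a *correction*: with $\sigma$ its sign, multiply corrector $j$'s expert probabilities by $1+\sigma a_{x,\eta}(f)$ and renormalize. Abort as soon as corrector $j$ has made $m_j$ corrections in total. If there is no abort, answer
$$\hat p(B)=\frac1N\Big(g_1(B)+s\sum_{j<L}u_j(f)\Big),\quad\text{clipped to }[0,1].$$

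**Lemma 1 (Stability of logit tests).** The list of all draws made by the counters is $e^{-\ell}$-stable. Hence so is the interaction.

*Proof.* Replace one sample $x$ by $x'$ in one block. Given the earlier draws, only the tests of that block's counter have different laws in the two runs. In such a test, $\beta\Delta$ changes by some $\theta$ with
$$|\theta|\le(\beta/w)\,1\{x\in C\text{ or }x'\in C\}.$$
The two laws of $\sigma$ satisfy $\nu'(\sigma)=\nu(\sigma)e^{\theta\sigma}/\mathbb E_\nu e^{\theta\sigma}$.

Put $\lambda=2\ell$, so that $|\lambda\theta|\le1/4$. For $|y|\le1/4$ we have $e^y\le1+y+y^2$ and $e^{-y-3y^2}\le1-y-y^2$. Taking all expectations under $\nu$,
$$\begin{aligned}\mathbb E\big[(\nu/\nu')^\lambda e^{-3\lambda^2\theta^2\sigma^2}\big]&=(\mathbb Ee^{\theta\sigma})^\lambda\;\mathbb Ee^{-\lambda\theta\sigma-3\lambda^2\theta^2\sigma^2}\\&\le\exp\big((\lambda-\lambda^2)\theta^2\,\mathbb E\sigma^2\big)\le1.\end{aligned}$$
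Multiply over the tests and apply Markov's inequality. With probability at least $1-e^{-\ell}$ in the first run, the log-likelihood ratio of the list is at most $3\lambda\sum\theta^2\sigma^2+1/2$.

A point receives total charge at most $2$ in each tier. Hence $\sum\theta^2\sigma^2\le4L\beta^2\le1/(16\ell)$. The log-likelihood ratio is then at most $7/8$, which gives stability. The interaction is a function of the list. ∎

**Lemma 2 (Counter accuracy).** Except with probability $2(QL+N)e^{-\ell}$, every report of a given counter satisfies $|\sqrt{g(B)}-\sqrt{h(B)}|\le48\ell^3$.

*Proof.* A draw has payoff more than $K$ below the best payoff with probability at most $2e^{-\beta K}=2e^{-\ell}$. Assume this never happens. Then every update has $\sigma\Delta=|\Delta|\ge K$, and every draw $\sigma=0$ has $|\Delta|\le3K$.

For a point in a tier $t\le L$, define
$$\psi(x)=h(x)\log\frac{h(x)}{g(x)}-h(x)+g(x)\ge0.$$
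On entry to the tier, $\psi(x)\le\ell h(x)+1/S$. Let $N_t$ be the $h$-mass of the points that ever enter tier $t$. The total decrease of $\psi$ within that tier is at most $\ell N_t+1$.

Put $\zeta=K/(2w)\le1/2$. Before any reset, an update decreases $\sum_{x\in C}\psi(x)$ by
$$\sigma\zeta h(C)-(e^{\sigma\zeta}-1)g(C)\ \ge\ \zeta w|\Delta|-\zeta^2w^2\ \ge\ K|\Delta|/4.$$
Also $h(C)/w^2\le1+|\Delta|/w\le2|\Delta|/K$. So the decrease is at least $K^2/4$, and at least $K^2h(C)/(8w^2)$.

A point leaves a tier only after receiving charge at least $1$ there. Therefore
$$N_{t+1}\le\sum_{\text{updates in tier }t}\frac{h(C)}{w^2}\le\frac{8(\ell N_t+1)}{K^2}.$$
As the $N_t$ are integers, this gives $N_{t+1}\le N_t/2$, and so $N_{L+1}=0$. The number of updates is at most $4(2\ell N+L)/K^2<N$, so the counter never stops testing.

Once a tier has been processed, it does not change again during that query. Summing the bound $|\Delta|\le3K$ over the tiers gives
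$$|h(B)-g(B)|\le3KL\sqrt{g(B)+K^2}.$$
Apply (2) with $a=24\ell^3$. ∎

From now on, $\mu=Np$ denotes the expected histogram.

**Lemma 3 (Constant-factor generalization).** Except with probability $2QL(2^{-\ell}+2Ne^{-\ell})$, every query $B$ and block $j$ satisfy
$$\mu(B)/6-\ell\le h_j(B)\le6\mu(B)+\ell.$$

*Proof.* Fix a block $\xi$ with histogram $h$, and fix a query number. Let $B$ be that query, or $\emptyset$ if it is never asked. Let $\xi^*$ be a fresh sample, and obtain $\xi^{(i)}$ by replacing $\xi_i$ with $\xi^*$. Exchangeability and Lemma 1 give, for every $[0,1]$-valued $\varphi$,
$$\mathbb E\varphi(\xi,\xi^*,B)\le e\,\mathbb E\varphi(\xi^{(i)},\xi_i,B)+e^{-\ell}. \tag{4}$$
On both sides, $B$ is generated from $\xi$. The replacement changes $h(B)$ by at most one.

For the upper tail, let $E_k=\{h(B)\ge6\mu(B)+k\}$ for $k\ge0$. Apply (4) to $1_{E_{k+1}}1\{\xi_i\in B\}/h(B)$ and sum over $i$. The left sides sum to $\Pr(E_{k+1})$. After replacement, each function is at most $1_{E_k}1\{\xi^*\in B\}/(6\mu(B)+1)$. These expectations sum to at most $\Pr(E_k)/6$.

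For the lower tail, let $E_k=\{h(B)\le\mu(B)/6-k\}$. Apply (4) to $1_{E_{k+1}}1\{\xi^*\in B\}/\mu(B)$, noting that $\mu(B)\ge6$ on $E_{k+1}$. The left sides again sum to $\Pr(E_{k+1})$. After replacement, the functions vanish unless $\mu(B)\ge6$, in which case they sum to at most $1_{E_k}h(B)/\mu(B)\le1_{E_k}/6$.

In both cases, $\Pr(E_{k+1})\le\Pr(E_k)/2+Ne^{-\ell}$. Iterate up to $E_\ell$ and take a union bound. ∎

On the events of Lemmas 2 and 3, both $\sqrt{h_j(B)}$ and $\sqrt{g_j(B)}$ are at most $400(\sqrt{g_1(B)}+\ell^3)\le s$. Consequently every query satisfies
$$h_j(f^2)\le1,\qquad|g_j(B)-h_j(B)|\le96\ell^3s,\qquad1\le s\le50\ell\big(\sqrt{\mu(B)}+\ell^3\big)\le2^\ell. \tag{5}$$

**Lemma 4 (Few corrections).** The probability that (5) always holds and the oracle aborts is at most $Le^{-\ell}$.

*Proof.* Fix $j$ and put $m=m_j$. Suppose that corrector $j$ causes the abort, with corrections $(\sigma_t,f_t)_{t\le m}$. Define
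$$U=\sum_t\sigma_tf_t,\qquad W=\sum_tf_t^2,\qquad\rho=\max_{x:\,W(x)>0}\frac{|U(x)|}{\sqrt{W(x)}}.$$
The empty query causes no correction, so $\rho$ is well defined.

*Step 1: $U$ has a short description.* Condition on all blocks and counter coins except those numbered $j$ and $j+1$. Record each correction by its query number and sign. Consider the records of correctors $j-1$, $j$ and $j+1$ up to the abort. If $j+1=L$, the last record is empty. If $j=1$, use as the first record the list of updates of counter 1, each given by its query number, tier and sign.

These records determine every answer, every query, and hence $U$. Indeed, an answer depends only on counter 1 and on the correctors. Each of these either has a record or can be simulated from the conditioned data.

The records have lengths at most $2m$, $m$ and $m/2$. Each entry, allowing a blank, has at most $2QL+1\le e^\ell$ values. So $U$ lies in a family of at most $e^{4\ell m}$ functions, and this family is independent of blocks $j$ and $j+1$.

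*Step 2: concentration.* For fixed $U$, pair the samples of these two blocks. Given the unordered pairs, $(h_{j+1}-h_j)(U)$ is a Rademacher sum. Its squared coefficients sum to at most $2(h_j+h_{j+1})(U^2)$. Apply Hoeffding's inequality with failure probability $e^{-5\ell m}$ to each member of the family. Except with probability $e^{-\ell}$,
$$(h_{j+1}-h_j)(U)\le\sqrt{20\ell m\,(h_j+h_{j+1})(U^2)}\le\rho m\sqrt{40\ell}. \tag{6}$$
The last inequality uses $U^2\le\rho^2W$ and (5).

*Step 3: the corrector's gain.* We use the analysis of the Prod rule of Cesa-Bianchi et al. (2007). Let $x$ attain $\rho$. By (5), $4^{-\ell}\le W(x)\le m\le N$. So there is an expert $(x,\eta)$ with $\eta U(x)\ge0$ and $1/4\le|\eta|\sqrt{W(x)}\le1/2$. For this expert, $a_{x,\eta}(f_t)=\eta f_t(x)$ for all $t$.

Let $u_t$ be the prediction just before correction $t$. That correction multiplies the total unnormalized expert weight by $1+\sigma_tu_t/(\ell m)$. Compare the final total with the weight of $(x,\eta)$, using $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. This gives
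$$\frac1{\ell m}\sum_t\sigma_tu_t\ \ge\ \eta U(x)-\eta^2W(x)-\log\big(2S(2\ell+1)\big)\ \ge\ \frac\rho4-\ell. \tag{7}$$

*Step 4: contradiction.* At each correction, $\sigma_t$ times the residual (3) exceeds $\ell^4$. Sum these inequalities and use (5), (6) and (7). For $\ell\ge640$,
$$\ell^4m<\rho m\sqrt{40\ell}+192\ell^3m-\ell m(\rho/4-\ell)\le193\ell^3m,$$
which is impossible. A union bound over $j$ finishes the proof. ∎

**Lemma 5 (From model error to Nash gap).** Let $\pi$ be an exact equilibrium for the kernel $q$, with values $V_i$ in that model. Suppose that for all $z$ and $i$,
$$|(P_z-q_z)(V_i)|\le\kappa\sqrt{\operatorname{Var}_{P_z}(V_i)+H}.$$
Then $\pi$ is $(7\kappa H^{3/2}+4\kappa^2H^2)$-Nash for $P$.

*Proof.* Fix a player $i$, an initial state $x_0$, and a stationary profile $\pi'=(\pi_i',\pi_{-i})$. Write $V=V_i$. Let $r',P',q'$ be the reward vector and state transition matrices under $\pi'$. Since $\pi_i$ is a best response in the model, the slack $b=V-r'-\gamma q'V$ is nonnegative. It vanishes when $\pi'=\pi$.

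Let $d=\sum_{t\ge0}\gamma^t\delta_{x_0}(P')^t$. This measure has mass $H$ and satisfies $\gamma dP'=d-\delta_{x_0}$. Put $G=d(b)$ and $E=\gamma\,d(|(P'-q')V|)$. The true value satisfies
$$V_i^{\pi'}(x_0)-V(x_0)=\gamma\,d\big((P'-q')V\big)-G. \tag{8}$$

Let $v=P'V^2-(P'V)^2$. Using $\gamma dP'\le d$ and $0\le V\le H$,
$$\gamma^2d(v)\le d\big(V^2-(\gamma P'V)^2\big)\le2H\,d\big((V-\gamma P'V)_+\big)\le2H(H+G+E).$$
The hypothesis, Jensen's inequality and the law of total variance give $|(P'-q')V|\le\kappa\sqrt{v+H}$. By Cauchy–Schwarz,
$$E\le\kappa\sqrt{3H^3+2H^2(G+E)}\le\sqrt3\,\kappa H^{3/2}+\kappa^2H^2+\tfrac12(G+E).$$
Hence $E-G\le2\sqrt3\,\kappa H^{3/2}+2\kappa^2H^2$. By (8), this bounds $V_i^{\pi'}(x_0)-V(x_0)$. For $\pi'=\pi$ we have $G=0$, so it also bounds $V(x_0)-V_i^\pi(x_0)$. Add the two bounds. ∎

### B.3 Proof of Proposition 1

Part (a) is Lemma 1.

Block $L$ affects the interaction only through corrector $L-1$, whose first correction causes an abort. So the queries form a prefix of those in the run where that corrector's test is deleted. The latter queries are independent of block $L$. By Bernstein's inequality, except with probability $2Qe^{-\ell}$, they all satisfy
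$$|h_L(B)-\mu(B)|\le\sqrt{2\ell\mu(B)}+\ell.$$
This event and those of Lemmas 2–4, for all counters, fail with total probability at most $e^{-\ell/2}$.

When they all hold, there is no abort, and each residual (3) is at most $\ell^4$ in absolute value when an answer is given. Summing over $j$ telescopes the counter reports. Together with (5), this gives
$$|N\hat p(B)-\mu(B)|\le L\ell^4s+96\ell^3s+\sqrt{2\ell\mu(B)}+\ell\le51\ell^6\big(\sqrt{\mu(B)}+\ell^3\big).$$
Clipping can only reduce the error. By (2), $|\sqrt{N\hat p(B)}-\sqrt{\mu(B)}|\le102\ell^6\le\ell^7$, which proves (b). ∎

### B.4 Proof of Theorem 1

For any one row, the rest of Algorithm 1 is an analyst. Stability therefore follows from Proposition 1(a). By Proposition 1(b) and (1), with probability at least $1-\delta/2$ no oracle aborts and all answers have square-root error at most $\alpha$. Work on this event.

**Termination.** Consider a tilt that changes $q_z(B)$ from $b$ to $b'$, and put $p=P_z(B)$. The accuracy of the oracle places $b'$ between $b$ and $p$. The decrease in $\mathrm{KL}(P_z\|q_z)$ is
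$$p\log\frac{b'}b+(1-p)\log\frac{1-b'}{1-b}\ \ge\ \mathrm{KL}\big(\mathrm{Ber}(b')\|\mathrm{Ber}(b)\big)\ \ge\ (\sqrt{b'}-\sqrt b)^2=\alpha^2.$$
The first inequality holds because the left side is affine in $p$, with slope of the same sign as $b'-b$. Each divergence starts at no more than $\log S$. So there are fewer than $J$ tilts, and the algorithm returns from step 2.

**Accuracy at termination.** Every queried level set now satisfies $|\sqrt{P_z(B)}-\sqrt{q_z(B)}|\le3\alpha$. Fix $z$ and $V=V_i$. Put $F(u)=P_z(V\ge u)$ and $\varsigma^2=\operatorname{Var}_{P_z}(V)+H\ge1$. Using each level set and its complement,
$$|(P_z-q_z)(V)|\le\int_0^H\Big(6\alpha\sqrt{\min\{F(u),1-F(u)\}}+9\alpha^2\Big)\,du.$$
By Chebyshev's inequality, the square root is at most $\varsigma\min\{1,|u-P_z(V)|^{-1}\}$. Its integral is at most $2\varsigma(1+\log H)$. Also $9\alpha^2H\le\alpha\varsigma$. So Lemma 5 applies with
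$$\kappa=13\alpha(1+\log H)=\frac{\varepsilon}{20H^{3/2}}.$$
Since $\varepsilon\le H$, the unrounded policy is $(\varepsilon/2)$-Nash.

**Rounding.** At each state, rounding changes the joint action law by at most $\bar A/(2M)\le\varepsilon/(8H^2)$ in total variation. The same is true under any fixed unilateral deviation. Action values lie in $[0,H]$, so the performance-difference identity bounds each change in value by $\varepsilon/8$. The Nash gap therefore grows by at most $\varepsilon/4$. ∎

## Appendix C. From Stability to Cross-Play

**Lemma 6 (Averaging a stable learner).** Let an $\omega$-stable algorithm map $T$ independent $\mathcal X$-valued inputs to a finite set $\mathcal Y$, with output law $\nu$. Define $\nu_Z$ from independent pools of size $R$ as in Algorithm 2. Then
$$\mathbb E\,\mathrm{KL}(\nu_Z\|\nu)\le\frac{11\log|\mathcal Y|+2ST\omega}{R}.$$

*Proof.* Draw $\xi_t$ uniformly from $Z_t$, and let $Y$ be the output on $\xi$. Then $Y$ has law $\nu$. The left side equals the mutual information
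$$I(Y;Z)=\sum_tI(Y;Z_t\mid Z_{<t}).$$

Fix $t$ and condition on $Z_{<t}$. Let $p$ be the law of $\xi_t$. Let $W_x$ be the law of $Y$ given $\xi_t=x$, and put $\overline W=\sum_xp(x)W_x$. Given $Z_t$, the law of $Y$ is an average of $R$ independent copies of $W_{\xi_t}$. Since $\mathrm{KL}\le\chi^2$, its expected divergence from $\overline W$ is at most
$$\frac1R\sum_{x,y}p(x)\overline W(y)(v_{xy}-1)^2,\qquad v_{xy}=\frac{W_x(y)}{\overline W(y)}.$$

For $0\le v\le2e$ we have $(v-1)^2\le11(v\log v-v+1)$, because the bracket has second derivative at least $1/(2e)$ and a double zero at $1$. So the terms with $v_{xy}\le2e$ sum to at most $11\sum_xp(x)\mathrm{KL}(W_x\|\overline W)$.

Let $E_x=\{y:v_{xy}>2e\}$. Stability gives $W_x(E_x)\le e\overline W(E_x)+\omega\le W_x(E_x)/2+\omega$, so $W_x(E_x)\le2\omega$. Since $p(x)v_{xy}\le1$, each remaining term is at most $W_x(y)$. These terms sum to at most $2S\omega$. Averaging over $Z_{<t}$,
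$$I(Y;Z_t\mid Z_{<t})\le\frac{11\,I(Y;\xi_t\mid Z_{<t})+2S\omega}{R}.$$

The input $\xi_t$ is independent of $(Z_{<t},\xi_{<t})$. Given $\xi_{<t}$, the pools $Z_{<t}$ are independent of $(Y,\xi_t)$. Therefore
$$I(Y;\xi_t\mid Z_{<t})\le I(\xi_t;Y,Z_{<t},\xi_{<t})=I(Y;\xi_t\mid\xi_{<t}).$$
The right sides sum to $I(Y;\xi)\le\log|\mathcal Y|$. ∎

**Proof of Theorem 2.** Write $y(\nu)$ for the selection that the common seed makes from a law $\nu$. It has law $\nu$. We recall the correlated sampling bound (cf. Kleinberg and Tardos, 2002):
$$\Pr\big(y(\nu)\ne y(\nu')\big)\le2\tau,\qquad\tau=\mathrm{TV}(\nu,\nu').$$
To verify it, put $\nu_-=\min(\nu,\nu')$ and $\nu_+=\max(\nu,\nu')$. Both laws select $y$ if $\log\nu_-(y)+G_y$ exceeds $\log\nu_+(y')+G_{y'}$ for all $y'\ne y$. By the logit formula, this has probability at least $\nu_-(y)/(1+\tau)$. Summing over $y$ gives agreement probability at least $(1-\tau)/(1+\tau)\ge1-2\tau$.

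Now let $\nu$ be the output law of Algorithm 1 under $P$. By Theorem 1, $y(\nu)$ is $\varepsilon$-Nash with probability at least $1-\delta/2$. Lemma 6, (1) and Pinsker's inequality give $\mathbb E\,\mathrm{TV}(\nu_Z,\nu)\le\delta/(4n)$ for each player. The pools are independent of the seed, so each player selects $y(\nu)$ except with probability $\delta/(2n)$. A union bound proves correctness. The cost follows from $\log|\mathcal Y|=\widetilde O(S\bar A)$. ∎

## Appendix D. Proof of the Lower Bound

**The games.** Assume $\varepsilon\le H/30000$. Put $b=200\varepsilon/\gamma\le H/80$ and $m=\lfloor(S-2)/2\rfloor\ge S/5$. The unknown parameter is $t\in[-2,2]^m$. There are two absorbing states, with rewards $1$ and $0$. If $S$ is odd, add an unused absorbing state. For each $k\le m$ there are two further states.

- State $x_k'$ pays $1$. Whatever the actions, it repeats with probability $p_k$ and otherwise moves to the zero state. Choose $p_k$ so that its value $1/(1-\gamma p_k)$ equals $H/2+4bt_k$.
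- State $x_k$ pays $0$. Under actions $(a_1,a_2)\in\{0,1\}^2$, it moves to $x_k'$ with probability $(a_1+a_2)/4$. It moves to the absorbing state of reward $1$ with probability $(2-a_1-a_2)/8+(b/H)1\{a_1=a_2\}$. Otherwise it moves to the zero state.

The value of $x_k'$ lies in $[0.4H,0.6H]$. Hence $1-p_k\in[2/(3H),2/H]$ and $|dp_k/dt_k|=O(\varepsilon/H^2)$. For Bernoulli laws, $\mathrm{KL}\le(p-p')^2/(p'(1-p'))$. So one call has divergence $O(\varepsilon^2H^{-3}\|t-t'\|_\infty^2)$ between parameters $t$ and $t'$.

Fix a protocol of cost $T$ and a value of its seed. By the chain rule and Pinsker's inequality, its output laws at $t$ and $t'$ differ in total variation by at most
$$C\varepsilon\sqrt{T/H^3}\;\|t-t'\|_\infty, \tag{9}$$
where $C$ is an absolute constant. This holds for adaptive sampling.

The common value of $(a_1,a_2)$ at $x_k$ is
$$\gamma H/4+200\varepsilon\big((a_1+a_2)t_k+1\{a_1=a_2\}\big).$$
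Suppose the players choose action $1$ there with probabilities $u$ and $v$. The largest gain from a deviation is $200\varepsilon\,\Gamma(u,v;t_k)$, where
$$\Gamma(u,v;\theta)=\max\{(1-u)(\theta+2v-1),\ -u(\theta+2v-1),\ (1-v)(\theta+2u-1),\ -v(\theta+2u-1)\}.$$
Each of the four terms is at most $3$, is $1$-Lipschitz in $\theta$, and is affine in $u$ and in $v$ separately.

**Lemma 7 (No continuous selection).** There is no continuous map $(u,v):[-2,2]\to[0,1]^2$ with $\Gamma(u(\theta),v(\theta);\theta)\le1/36$ for all $\theta$.

*Proof.* First, $\Gamma\le1/36$ forces $|u-v|\le1/6$. By symmetry, suppose $u-v=d>0$. Then $u\ge d$ and $1-v\ge d$. So $\theta+2v-1\ge-1/(36d)$ and $\theta+2u-1\le1/(36d)$. Subtracting gives $d^2\le1/36$.

Next, $u(-2)\le1/36$ and $u(2)\ge35/36$. By continuity, there are $\theta_1<\theta_2$ with $u(\theta_1)=1/4$ and $u(\theta_2)=3/4$. At $\theta_1$ we have $v\le5/12$ and $\theta_1+2v-1\ge-1/9$, so $\theta_1\ge1/18$. At $\theta_2$ we have $v\ge7/12$ and $\theta_2+2v-1\le1/9$, so $\theta_2\le-1/18$. This is a contradiction. ∎

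**Proof of Theorem 3.** With the seed fixed, let $\Gamma_k$ be the value of $\Gamma$ at state $x_k$ for the protocol's random output. Define
$$F(t)=\mathbb E_t\min\Big\{1,\ \big(200\max_k\Gamma_k-1\big)_+\Big\}.$$
Then $F(t)$ is at most the probability that the output is not $\varepsilon$-Nash. By (9), $F$ is Lipschitz in $\|\cdot\|_\infty$ with constant
$$\Lambda=200+C\varepsilon\sqrt{T/H^3}.$$

*Every axis-parallel line through the cube contains a point with $F\ge1/200$.* Suppose a line in direction $k$ does not. Then $\Pr_t(\Gamma_k\ge1/100)<1/200$ along it. Given the seed, the two players' outputs are independent. So the expectation of each term of $\Gamma$ is its value at the mean outputs. The mean outputs therefore satisfy $\Gamma\le1/100+3/200<1/36$. By (9) they are continuous along the line, which contradicts Lemma 7.

A protocol without a seed thus fails with probability at least $1/200$ on some game. This proves the last assertion of the theorem.

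Now let the protocol be $(\varepsilon,\delta)$-correct with $\delta\le1/800$, and let $t$ be uniform on the cube. By averaging, some seed has $\mathbb EF(t)\le\delta$. Fix that seed. The set $D=\{F\ge1/400\}$ has probability at most $400\delta\le1/2$.

Let $\widetilde F$ be $F$ clipped to $[1/400,1/200]$. In each direction, at least half of the lines contain a point outside $D$. Each such line has length $4$, and $\widetilde F$ varies by $1/400$ along it. By Fubini's theorem, $\mathbb E|\partial_k\widetilde F|\ge1/3200$ for every $k$.

On the other hand, $\|\nabla\widetilde F\|_1\le\Lambda$ almost everywhere, and the gradient vanishes outside $D$. Therefore
$$\frac m{3200}\le\mathbb E\|\nabla\widetilde F\|_1\le400\,\delta\Lambda.$$
For $\delta\le10^{-9}$, this forces $\Lambda\ge400$. Hence
$$C\varepsilon\sqrt{T/H^3}\ge\Lambda/2=\Omega(S/\delta).$$
Squaring gives $T=\Omega(S^2H^3/(\varepsilon^2\delta^2))$. ∎
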